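\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\T}{^\top}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\slack}{sl}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Separating Lifted Cover Inequalities for Knapsacks with Few Different Weights: Near-Linear Time and a Matching Lower Bound}
\author{Claude}
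\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Lifted minimal cover inequalities are standard cutting planes for knapsack constraints, and separating them is NP-hard.
  Hojny and Roy showed that the separation problem can be solved in time~$\Oh(\sigma^2 n^{2\sigma})$ if the~$n$ items have only~$\sigma$ different weights.

  We remove~$\sigma$ from the exponent of~$n$.
  A most violated lifted cover inequality can be found deterministically in time~$\Oh(n \log n) + 2^{2^{\Oh(\sigma)}}$.
  For every fixed~$\sigma$, exact separation thus takes asymptotically no longer than sorting.

  We also show that the doubly exponential term cannot be avoided.
  Unless the Exponential Time Hypothesis fails, no algorithm runs in time~$2^{2^{o(\sigma)}} n^{\Oh(1)}$, even if all numbers in the input are polynomially bounded.
  The same reduction proves that the separation problem is strongly NP-hard.
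\end{abstract}

\section{Introduction}

Solvers for binary programs obtain many of their cutting planes from single rows of the constraint matrix~\cite{CJP}.
After complementing variables, such a row defines a \emph{knapsack set}~$K^{a,\beta} = \{x \in \{0,1\}^n : a\T x \leq \beta\}$ with positive integer \emph{weights}~$a_i$ and an integer capacity~$\beta$.
Its convex hull~$P^{a,\beta}$ is the \emph{knapsack polytope}.
A set~$C$ of items is a \emph{cover} if its weight exceeds~$\beta$, and a \emph{minimal} cover if none of its proper subsets has this property.
Sequential lifting turns the valid inequality~$\sum_{i \in C} x_i \leq |C| - 1$ of a minimal cover into facets
\[
  \sum_{i \in C} x_i + \sum_{i \notin C} \alpha_i x_i \leq |C| - 1
\]
of~$P^{a,\beta}$, see~\cite{Balas,BZ,Padberg,Wolsey}.
These are the \emph{lifted cover inequalities} (LCIs).
Their \emph{separation problem} asks whether a given point~$\hat{x}$ violates one of them, and it is NP-hard~\cite{GNS}.

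Hojny and Roy~\cite{HR} observed that many knapsacks in benchmark instances have few different weights.
They call a knapsack \emph{$\sigma$-sparse} if it has at most~$\sigma$ different weights, and they solve the separation problem for such knapsacks in time~$\Oh(\sigma^2 n^{2\sigma})$.
Their algorithm lists all LCIs up to permutations of items of equal weight.
This raises the question whether the degree of the polynomial has to grow with~$\sigma$ and, if not, how the running time must depend on~$\sigma$.

We answer both parts of this question.
In Section~\ref{sec:algorithm}, we show that a most violated LCI can be found in time~$\Oh(n \log n) + 2^{2^{\Oh(\sigma)}}$ (Theorem~\ref{thm:upper}).
In particular, the problem is fixed-parameter tractable.
The algorithm uses a polyhedral model for the right-hand sides that make an integer program infeasible, which we derive in Section~\ref{sec:model}.
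In Section~\ref{sec:lower}, we prove that the Exponential Time Hypothesis (ETH) rules out a running time of~$2^{2^{o(\sigma)}} n^{\Oh(1)}$, and that separating LCIs is strongly NP-hard (Theorem~\ref{thm:lower}).

\paragraph{Related Literature}
A survey of knapsack polytopes is given in~\cite{survey}.
Separation is NP-hard for cover inequalities~\cite{KNT}, and for extended cover and weight inequalities~\cite{DLZ}, but these classes can be separated in pseudo-polynomial time~\cite{KL}.
We are not aware of an earlier proof of strong NP-hardness for LCIs, nor of an improvement of the bound in~\cite{HR}.
Etscheid et al.~\cite{EKMR} optimize over $\sigma$-sparse knapsacks in time~$\sigma^{\Oh(\sigma)}$ times a polynomial.
By the equivalence of optimization and separation~\cite{GLS}, one can separate over~$P^{a,\beta}$ within the same bound.
This does not solve our problem, because a point outside of~$P^{a,\beta}$ may satisfy all LCIs.

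Integer programs with varying right-hand sides in fixed dimension have been studied by Kannan~\cite{Kannan92}, Barvinok and Woods~\cite{BW}, and Eisenbrand and Shmonin~\cite{ES}.
Section~\ref{sec:model} follows the idea of~\cite{Kannan92,ES} to describe sets of right-hand sides by polyhedra with additional integer variables.
We give a separate proof, since we need the number of these variables to be singly exponential in the dimension.
It builds on the midpoint argument familiar from Doignon's theorem~\cite{Doignon}.

Doubly exponential lower bounds are known for integer cones~\cite{KLMPS} and for high-multiplicity bin packing~\cite{JOP}.
The reduction of Jansen, Ohnesorge, and Pirotton~\cite{JOP} is closest to ours.
We borrow their way of storing a formula in the digits of an integer and retrieving a digit with logarithmically many variables.
Their multiplicities are encoded in binary, whereas our input lists all items.
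We therefore have to work with numbers whose bit length is an arbitrarily small fraction of the size of the formula.

\paragraph{Basic Definitions and Notation}
We write~$[n] \define \{1,\dots,n\}$, $[n]_0 \define [n] \cup \{0\}$, and~$x(Q) \define \sum_{i \in Q} x_i$.
Inequalities between vectors and absolute values of vectors are taken componentwise, and logarithms have base~2.
As in~\cite{HR}, we assume~$0 < a_i \leq \beta < a([n])$ for all~$i \in [n]$, so every cover has at least two elements.
The different weights are~$w_1 < \dots < w_\sigma$, and~$W_j \define \{i : a_i = w_j\}$ is the $j$-th \emph{weight class}.
Running times count arithmetic operations and comparisons, as does the bound of~\cite{HR}.
In the Turing model, our algorithm takes time~$2^{2^{\Oh(\sigma)}}$ times a polynomial in the encoding length.

\section{Lifted Cover Inequality Separation in Near-Linear Time}
\label{sec:algorithm}

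The \emph{violation} of an inequality at~$\hat{x}$ is its left-hand side minus its right-hand side.
The goal of this section is the following result.

\begin{theorem}
  \label{thm:upper}
  Let~$K^{a,\beta}$ be $\sigma$-sparse and let~$\hat{x} \in \Q^n$.
  An LCI with maximum violation at~$\hat{x}$ can be computed deterministically in time
  \[
    \Oh(n \log n) + (\log 2n)^{2^{\Oh(\sigma)}}.
  \]
  In particular, the separation problem of LCIs can be solved in time~$\Oh(n \log n) + 2^{2^{\Oh(\sigma)}}$.
\end{theorem}

Section~\ref{sec:background} recalls the description of LCIs and the algorithmic tools that we use.
Section~\ref{sec:independence} expresses this description by linear systems with few variables, and Section~\ref{sec:proofUpper} contains the proof of the theorem.

\subsection{Background on Lifted Cover Inequalities and Integer Programs}
\label{sec:background}

Let~$C$ be a minimal cover and~$\Delta \define a(C) - \beta$.
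For an integer~$h \geq 0$, let~$\mu(h)$ be the total weight of the~$\min\{h,|C|\}$ heaviest elements of~$C$.
For~$i \in [n]$, set~$\pi_i \define \max\{h : \mu(h) \leq a_i\}$, which lies in~$[|C|-1]_0$.
We call~$Q \subseteq [n] \setminus C$ an \emph{obstruction} if
\begin{equation}
  \label{eq:obstruction}
  a(Q) + \Delta \leq \mu\Big(\sum_{i \in Q} (\pi_i + 1)\Big).
\end{equation}
A set~$S \subseteq [n] \setminus C$ is \emph{independent} if it contains no obstruction.
Following~\cite{HR}, the LCIs are the inequalities
\begin{equation}
  \label{eq:LCI}
  \sum_{i \in C} x_i + \sum_{i \in S} (\pi_i + 1) x_i + \sum_{i \notin C \cup S} \pi_i x_i \leq |C| - 1,
\end{equation}
where~$C$ is a minimal cover and~$S$ is an inclusionwise maximal independent set for~$C$.
They are valid and facet defining for~$P^{a,\beta}$ by~\cite{BZ,NV}.

We rely on two classical algorithms.

\begin{theorem}[\cite{Lenstra,Kannan87}]
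  \label{thm:ILP}
  An integer linear program with~$D$ variables and encoding length~$\varphi$ can be solved deterministically in time~$D^{\Oh(D)} \varphi^{\Oh(1)}$.
\end{theorem}

\begin{theorem}[\cite{FT}]
  \label{thm:FT}
  Given~$g \in \Q^D$ and a positive integer~$N$, one can compute~$\tilde{g} \in \Z^D$ with~$\|\tilde{g}\|_\infty \leq 2^{4D^3} N^{D(D+2)}$ such that~$g\T y$ and~$\tilde{g}\T y$ have the same sign for all~$y \in \Z^D$ with~$\|y\|_1 < N$.
  The algorithm runs in polynomial time, and its number of arithmetic operations is polynomial in~$D$ and~$\log N$.
\end{theorem}

It is well known that Theorem~\ref{thm:ILP} extends to maximizing concave functions.
We need a version whose number of operations does not depend on the encoding length of the objective.
Its proof combines cuts through central integer points, cf.~\cite{OWW}, with an enumeration of residue classes, cf.~\cite{DER}.

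\begin{lemma}
  \label{lem:concave}
  Let~$\Pi \subseteq \R^D$ be a polytope given by inequalities of total encoding length~$\varphi$, and let~$f\colon \Pi \cap \Z^D \to \Q$.
  Suppose an oracle returns, for~$z \in \Pi \cap \Z^D$, the value~$f(z)$ and some~$g \in \Q^D$ with~$f(y) \leq f(z) + g\T(y - z)$ for all~$y \in \Pi \cap \Z^D$.
  Then~$D^{\Oh(D)} \varphi^{\Oh(1)}$ operations and oracle calls suffice to maximize~$f$ or to detect that~$\Pi \cap \Z^D = \emptyset$.
\end{lemma}

\begin{proof}
  We have~$\Pi \subseteq [-R,R]^D$ for an integer~$R$ with~$\log R = \varphi^{\Oh(1)}$.
  We treat each residue class of~$\Z^D$ modulo~$D+1$ separately.
  Let~$Y$ be the set of points of this class that lie in~$\Pi$ and satisfy the cuts generated so far.
  While~$Y \neq \emptyset$, we perform the following round.

  Pick~$y_0 \in Y$.
  If~$y_0,\dots,y_{i-1}$ do not yet span the affine hull of~$Y$, a basis of the orthogonal complement of~$y_1 - y_0,\dots,y_{i-1} - y_0$ contains a vector~$\ell_i$ such that~$\ell_i\T y$ is not constant on~$Y$.
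  Let~$y_i \in Y$ maximize~$|\ell_i\T(y - y_0)|$.
  After solving~$\Oh(D^2)$ integer programs, we obtain a simplex~$\Sigma = \conv\{y_0,\dots,y_e\}$ with~$e = \dim \conv Y$.
  The matrix~$(\ell_i\T(y_k - y_0))_{i,k \in [e]}$ is triangular.
  Comparing volumes in the coordinates~$\ell_i\T(y - y_0)$ thus gives~$\vol_e(\conv Y) \leq 2^e e! \vol_e(\Sigma)$.
  As all~$y_i$ are congruent modulo~$D+1$, the point
  \[
    z \define \frac{(D+1-e) y_0 + y_1 + \dots + y_e}{D+1}
  \]
  belongs to~$\Pi \cap \Z^D$.
  We record~$z$, call the oracle, apply Theorem~\ref{thm:FT} to~$g$ with~$N = 2RD+1$, and add the cut~$\tilde{g}\T(y - z) \geq 1$.
  Every point~$y$ removed from~$Y$ satisfies~$f(y) \leq f(z)$.
  Hence, once all classes are exhausted, the best recorded point is optimal.

  If~$e = 0$, the cut makes~$Y$ empty.
  Otherwise, $\Sigma$ contains~$z + \frac{1}{D+1}(\Sigma - \Sigma)$, because all barycentric coordinates of~$z$ are at least~$\frac{1}{D+1}$.
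  This body is symmetric about~$z$, so at least half of it is cut off.
  Thus, $\vol_e(\conv Y)$ loses a fraction of at least~$1/(2^{e+1} e! (D+1)^e)$.
  While the dimension equals~$e$, the volume lies between~$1/e!$ and~$(2R\sqrt{D})^e$.
  So there are~$D^{\Oh(D)} \varphi^{\Oh(1)}$ rounds.
  Each cut has encoding length polynomial in~$D$ and~$\varphi$, and the claim follows from Theorem~\ref{thm:ILP}.
\end{proof}

\subsection{A Linear Description of Obstructions}
\label{sec:independence}

As in~\cite{HR}, we represent~$C$ and~$S$ by their \emph{count vectors}~$c$ and~$s$, where~$c_j = |C \cap W_j|$ and~$s_j = |S \cap W_j|$.
For disjoint sets~$C$ and~$S$, these vectors determine whether~$C$ is a minimal cover and~$S$ is a maximal independent set.
Let~$p_j$ be the common value of~$\pi_i + 1$ for~$i \in W_j$.
We want to treat~$c$, $p$, and~$s$ as integer variables.
The difficulty is that, for a set~$Q$ with count vector~$q$, Condition~\eqref{eq:obstruction} involves the product~$p\T q$, and there are too many vectors~$p$ to try them all.

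\begin{example}
  Let~$k \geq 2$, $w = (1,2,2k)$, $|W_1| = 4k+1$, $|W_2| = |W_3| = k$, and~$\beta = 4k$.
  For each~$t \in [k]_0$, the vector~$c = (4k+1-2t, t, 0)$ describes a minimal cover with~$p_3 = 2k - t + 1$.
  Thus, $p_3$ takes~$\Omega(n)$ different values.
\end{example}

We show that in each product~$p_j q_j$, one of the two factors can be restricted to few values.
Set~$w_0 \define 0$ and~$\theta_k \define \sum_{l > k} (w_l - w_k) c_l$ for~$k \in [\sigma]_0$.
Both~$\theta_k$ and~$\Delta = w\T c - \beta$ are affine in~$c$.

\begin{observation}
  \label{obs:mu}
  For each integer~$h \geq 0$, we have~$\mu(h) = \min \{w_k h + \theta_k : k \in [\sigma]_0\}$.
  An index~$k \in [\sigma]$ attains the minimum if~$\sum_{l > k} c_l \leq h \leq \sum_{l \geq k} c_l$.
\end{observation}

\begin{proof}
  Summing~$a_i \leq w_k + \max\{a_i - w_k, 0\}$ over the elements counted in~$\mu(h)$ yields~$\mu(h) \leq w_k h + \theta_k$.
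  Equality holds in the stated range, and for~$k = 0$ if~$h \geq |C|$.
  These ranges cover all~$h \geq 0$.
\end{proof}

Let~$k(j)$ be the index of the class containing the $p_j$-th heaviest element of~$C$.
For~$k = k(j)$, we have
\begin{equation}
  \label{eq:p}
  \sum_{l > k} c_l < p_j \leq \sum_{l \geq k} c_l
  \qquad\text{and}\qquad
  w_k (p_j - 1) + \theta_k \leq w_j < w_k p_j + \theta_k.
\end{equation}
Indeed, given the first condition, the second one reads~$\mu(p_j - 1) \leq w_j < \mu(p_j)$.
For the same reason, $p_j$ and~$k(j)$ are the only integers satisfying~\eqref{eq:p}.
We call class~$j$ \emph{pinned} if~$\theta_{k(j)} < w_{k(j)}$, and \emph{floating} otherwise.
For a pinned class, \eqref{eq:p} implies
\begin{equation}
  \label{eq:pinned}
  p_j \in \big\{ \lfloor w_j / w_{k(j)} \rfloor,\ \lfloor w_j / w_{k(j)} \rfloor + 1 \big\}.
\end{equation}
For floating classes, we restrict the other factor.

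\begin{lemma}
  \label{lem:floating}
  An inclusionwise minimal obstruction contains at most one element from the union of all floating classes.
\end{lemma}

\begin{proof}
  Suppose an obstruction~$Q$ contains distinct elements~$i \in W_j$ and~$i' \in W_{j'}$, where~$j$ and~$j'$ are floating and~$p_j \leq p_{j'}$.
  Let~$k = k(j)$, $Q' = Q \setminus \{i\}$, and~$h = \sum_{l \in Q'} (\pi_l + 1)$.
  Then~$h \geq p_{j'} \geq p_j$.
  All increments of~$\mu$ beyond~$p_j$ are at most~$w_k$.
  Using~$w_k \leq \theta_k$ and~\eqref{eq:p}, we get
  \[
    \mu(h + p_j) - \mu(h) \leq w_k p_j \leq w_k (p_j - 1) + \theta_k \leq w_j.
  \]
  Hence~$a(Q') + \Delta \leq \mu(h + p_j) - w_j \leq \mu(h)$, and~$Q'$ is a smaller obstruction.
\end{proof}

The \emph{type} of a minimal cover consists of the smallest index~$j^*$ with~$c_{j^*} > 0$ and of the following data for each~$j \in [\sigma]$: the index~$k(j)$, whether~$p_j = 1$, whether~$j$ is pinned, and the value~$p_j$ if it is pinned.
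By~\eqref{eq:pinned}, there are at most~$\sigma (6\sigma)^\sigma$ candidates for the type.

\begin{observation}
  \label{obs:type}
  The vectors~$(c,p)$ of the minimal covers of a given type are exactly the integer solutions of an explicit system of~$\Oh(\sigma)$ linear constraints.
\end{observation}

\begin{proof}
  Minimal covers with lightest class~$j^*$ are described by~$0 \leq c_j \leq |W_j|$ for all~$j$, $c_j = 0$ for~$j < j^*$, $c_{j^*} \geq 1$, and~$1 \leq \Delta \leq w_{j^*}$.
  Add~\eqref{eq:p} for all~$j$, as well as the bounds on~$\theta_{k(j)}$ and~$p_j$ that the type prescribes.
  Since all data are integral, strict inequalities can be replaced by weak ones.
\end{proof}

Fix a type.
Let~$E \subseteq \Z^\sigma$ consist of the zero vector and the unit vectors~$e_j$ of all floating classes.
For~$e \in E$, consider the following system in~$q \in \Z^\sigma$:
\begin{equation}
  \label{eq:system}
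  0 \leq q \leq s - e,
  \qquad
  \sum_{j \text{ pinned}} (w_j - w_k p_j)\, q_j \leq \theta_k - \Delta - (w - w_k p)\T e,
  \quad k \in [\sigma]_0.
\end{equation}
We abbreviate it by~$Aq \leq b^e(c,p,s)$.
The matrix~$A \in \Z^{(3\sigma+1) \times \sigma}$ is determined by the type, and~$b^e$ is an affine map with integer coefficients.

\begin{lemma}
  \label{lem:independent}
  Let~$C$ be a minimal cover of the fixed type.
  A set~$S \subseteq [n] \setminus C$ is independent if and only if none of the systems~$Aq \leq b^e(c,p,s)$, $e \in E$, has an integer solution.
\end{lemma}

\begin{proof}
  By Observation~\ref{obs:mu}, a subset of~$S$ with count vector~$q'$ is an obstruction if and only if~$(w - w_k p)\T q' \leq \theta_k - \Delta$ for all~$k \in [\sigma]_0$.
  If~$S$ contains an obstruction, then by Lemma~\ref{lem:floating} it contains one with~$q' = q + e$, where~$e \in E$ and~$q$ vanishes on the floating classes.
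  This~$q$ solves~\eqref{eq:system}.
  Conversely, an integer solution~$q$ of~\eqref{eq:system} remains a solution if its floating entries are set to zero.
  Then~$q + e \leq s$ is the count vector of an obstruction in~$S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:proofUpper}

By Lemma~\ref{lem:independent}, we have to optimize subject to the condition that certain integer programs are infeasible.
The next proposition replaces this condition by linear constraints.
It is proved in Section~\ref{sec:model}.

\begin{proposition}
  \label{prop:model}
  Let~$R \geq 4$ be an integer and let~$A \in \Z^{m \times d}$, $m \leq 4d$, have entries in~$[-R,R]$.
  Suppose that all unit vectors and their negatives are rows of~$A$.
  In time~$(\log R)^{2^{\Oh(d)}}$, one can compute a list of polytopes in~$\R^m \times \R^{d^2 2^d}$, of total encoding length~$(\log R)^{2^{\Oh(d)}}$, with the following property.
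  For every~$b \in \Z^m \cap [-R,R]^m$, the system~$Aq \leq b$ has no integer solution if and only if there is an integer vector~$y$ such that~$(b,y)$ lies in a polytope of the list.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  We first determine the weight classes, sort~$\hat{x}$ within each class, and tabulate the sums~$\xi_j(t)$ of the~$t$ largest entries of~$\hat{x}$ in~$W_j$.
  This takes time~$\Oh(n \log n)$.
  Next, we apply Theorem~\ref{thm:FT} with~$N = 2n+2$ to~$(w_1,\dots,w_\sigma,\beta)$ and replace this vector by the result.
  The signs and the order of the weights, the covers, the numbers~$\pi_i$, and the obstructions are all defined by signs of integer combinations of~$w_1,\dots,w_\sigma,\beta$ whose coefficient vectors have $\ell_1$-norm at most~$2n+1$.
  Thus, the LCIs do not change.
  Afterward, there is an integer~$R \geq 4$ with~$\log R = \Oh(\sigma^3 \log 2n)$ that bounds the absolute values of the entries of~$A$ and~$b^e(c,p,s)$ for all types, all~$e \in E$, and all~$c,p,s \in [0,n]^\sigma$.

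  Fix a type.
  We compute the largest violation of an LCI with given vectors~$(c,p,s)$.
  If~$p_j = 1$, then~$c_j + s_j$ elements of~$W_j$ have coefficient~1 in~\eqref{eq:LCI}, and the others have coefficient~0.
  If~$p_j \geq 2$, then~$s_j$ elements of~$W_j$ have coefficient~$p_j$, and all others have coefficient~$p_j - 1$.
  This includes the elements of~$C \cap W_j$: if there are any, then~$w_j = \mu(1) < \mu(2)$ and hence~$p_j = 2$.
  The largest violation is therefore
  \[
    f(c,p,s) = 1 - \sum_{j=1}^\sigma c_j + \sum_{j\colon p_j = 1} \xi_j(c_j + s_j) + \sum_{j\colon p_j \geq 2} \big( \xi_j(s_j) + (p_j - 1)\, \hat{x}(W_j) \big).
  \]
  The index sets of the last two sums are fixed by the type.
  Each~$\xi_j$ is concave, since its increments are the sorted entries of~$\hat{x}$.
  So the tables provide an oracle for~$f$ as in Lemma~\ref{lem:concave}.

  We now describe the vectors~$(c,p,s)$ that belong to LCIs.
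  Start with the system of Observation~\ref{obs:type} and with~$0 \leq s_j \leq |W_j| - c_j$ for~$j \in [\sigma]$.
  Then make the following choices.
  \begin{enumerate}
  \item For each~$e \in E$, choose a polytope from the list of Proposition~\ref{prop:model} for~$A$.
    Require that it contains~$(b^e(c,p,s), y^e)$, where~$y^e$ is a new vector of integer variables.
  \item For each~$j \in [\sigma]$, either require~$c_j + s_j = |W_j|$, or choose~$e \in E$ and require~$c_j + s_j \leq |W_j| - 1$ and~$Aq^j \leq b^e(c,p,s + e_j)$, where~$q^j$ is a new vector of integer variables.
  \end{enumerate}
  By Lemma~\ref{lem:independent}, the first requirement can be met if and only if~$S$ is independent.
  The second can be met if and only if no set~$S \cup \{i\}$ with~$i \notin C \cup S$ is independent.
  As subsets of independent sets are independent, the two together say that~$S$ is a maximal independent set.

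  Over all types and choices, we obtain~$(\log 2n)^{2^{\Oh(\sigma)}}$ polytopes, each with~$2^{\Oh(\sigma)}$ variables and encoding length~$(\log 2n)^{2^{\Oh(\sigma)}}$.
  Their integer points project exactly onto the vectors~$(c,p,s)$ of LCIs.
  By Lemma~\ref{lem:concave}, we can maximize~$f$ over all of them in time~$(\log 2n)^{2^{\Oh(\sigma)}}$.
  A corresponding LCI is read off from the sorted classes in time~$\Oh(n)$.

  For the second bound, let~$\lambda = \log 2n$ and~$K = 2^{\Oh(\sigma)}$.
  If~$\lambda \leq K^2$, then~$\lambda^K \leq K^{2K} = 2^{2^{\Oh(\sigma)}}$.
  Otherwise, $\lambda^K \leq \lambda^{\sqrt{\lambda}} = \Oh(n)$.
\end{proof}

\section{Polyhedral Models for Integer Infeasibility}
\label{sec:model}

In this section, we prove Proposition~\ref{prop:model}.
Section~\ref{sec:certificate} shows that integer infeasibility has a certificate consisting of~$d 2^d$ integer points and few additional bits.
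Section~\ref{sec:proofModel} enumerates these bits and turns the points into the variables~$y$.

Let~$A$ and~$R$ be as in the proposition.
For~$b \in \Z^m \cap [-R,R]^m$, let~$P(b) \define \{q \in \R^d : Aq \leq b\}$, and let~$\slack(q) \define b - Aq$ be the slack vector of~$q \in \R^d$.
Note that~$P(b) \subseteq [-R,R]^d$, so the slacks of points in~$P(b)$ are at most~$(d+1)R^2$.
Let~$t$ be the power of two with~$m \leq t < 2m$, and set
\[
  \Gamma \define 2t^{d+1},
  \qquad
  M \define \Gamma^{d+1},
  \qquad
  \varepsilon \define \frac{1}{2M^2},
  \qquad
  N \define d 2^d.
\]
Then~$d \leq \Gamma$, $d\varepsilon \leq 1$, and~$M = 2^{\poly(d)}$.
For~$\rho \in \R^m_+$, define the subspace
\[
  V(\rho) \define \lin\{v \in \Z^d : |Av| \leq \rho\}.
\]
It grows with~$\rho$, and rounding within it changes the slacks only slightly.

\begin{observation}
  \label{obs:round}
  If~$q \in \Z^d + V(\rho)$, there is an integer point~$u \in q + V(\rho)$ with~$|A(q - u)| \leq \frac{d}{2} \rho$.
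\end{observation}

\begin{proof}
  Write~$q = u_0 + \sum_i \lambda_i v_i$ with~$u_0 \in \Z^d$ and at most~$d$ integer vectors~$v_i$ satisfying~$|Av_i| \leq \rho$.
  Round each~$\lambda_i$ to a nearest integer.
\end{proof}

\subsection{Certificates of Infeasibility}
\label{sec:certificate}

We work with pairs~$(q,r) \in P(b) \times \Z^d$.
One may think of~$q$ as a point that is claimed to be integral, and of~$r$ as its claimed residue modulo~$M$.
A \emph{$\Gamma$-average} of a set~$X$ of such pairs is an arithmetic mean of~$\Gamma$ members of~$X$, with repetitions allowed, whose second component is integral.
It belongs to~$P(b) \times \Z^d$ again.

\begin{lemma}
  \label{lem:average}
  For every~$X \subseteq P(b) \times \Z^d$, there is a set of at most~$2^d$ $\Gamma$-averages of~$X$ such that, for each~$(q,r) \in X$, some~$(p,r')$ in this set satisfies~$\slack(q) \leq \Gamma \slack(p)$.
\end{lemma}

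\begin{proof}
  Partition~$X$ by the residue of~$r$ modulo~$t$.
  In each non-empty part and for each of the~$m$ rows, pick a member whose slack in this row is at least half of the supremum over the part.
  Repeat members until there are~$t$ of them, and take their mean.
  Its second component is integral.
  This gives a list of at most~$t^d$ pairs.
  Since slacks are non-negative, each~$(q,r) \in X$ satisfies~$\slack(q) \leq 2t \slack(p)$ for some~$(p,r')$ in the list.

  We shorten the list in rounds.
  In a round, match entries whose second components agree modulo~2, until at most~$2^d$ entries are unmatched.
  Replace any two matched entries by their midpoint, and regard each unmatched entry as the midpoint of two copies of itself.
  The second components stay integral, and the factor in the slack inequality doubles.
  A list of length~$\ell$ turns into one of length at most~$2^d + (\ell - 2^d)/2$.
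  After~$d \log t$ rounds, the length is less than~$2^d + 1$, and the factor is~$2t \cdot t^d = \Gamma$.
  Each entry is then a mean of~$\Gamma/2$ members of~$X$, and hence also of~$\Gamma$ members.
\end{proof}

A \emph{scale} is a vector~$\rho \in \{1,2,4,\dots\}^m$ with entries at most~$2M(d+1)R^3$.
We say that~$\rho$ \emph{excludes} the pair~$(q,r)$ if
\[
  \slack(q) \leq \rho
  \qquad\text{and}\qquad
  q - r \notin M\Z^d + V(\varepsilon\rho).
\]
If~$q$ is an integer point of~$P(b)$, no scale excludes~$(q,q)$.
Excluding all pairs therefore certifies that~$P(b) \cap \Z^d = \emptyset$.
Few scales suffice for this.

\begin{lemma}
  \label{lem:certificate}
  Suppose~$P(b) \cap \Z^d = \emptyset$.
  Then there are scales~$\rho^1,\dots,\rho^N$ and points~$u^1,\dots,u^N \in \Z^d$ such that~$|\slack(u^k)| \leq 2\rho^k$ for all~$k \in [N]$, and each pair in~$P(b) \times \Z^d$ is excluded by some~$\rho^k$.
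\end{lemma}

\begin{proof}
  For~$p \in P(b)$ and~$i \geq 1$, let~$V_i(p) \define V(\Gamma^{-i} \slack(p))$.
  Then
  \begin{equation}
    \label{eq:notin}
    p \notin \Z^d + V_i(p).
  \end{equation}
  Otherwise, Observation~\ref{obs:round} would give an integer point~$u$ with~$|A(p - u)| \leq \slack(p)$, and so~$u \in P(b)$.

  We construct sets~$F_1, F_2, \ldots \subseteq P(b)$, each of size at most~$2^d$.
  Given~$F_1,\dots,F_j$ with~$j \geq 0$ and a positive integer~$K$, let~$X_j(K)$ be the set of all~$(q,r) \in P(b) \times \Z^d$ such that
  \[
    \slack(q) \leq K \slack(p) \implies q - r \in K\Z^d + V_i(p)
    \qquad\text{for all } i \in [j],\ p \in F_i.
  \]
  Let~$F_{j+1}$ consist of the first components of the averages that Lemma~\ref{lem:average} provides for~$X_j(\Gamma^{j+1})$.

  Every $\Gamma$-average~$(q,r)$ of~$X_j(\Gamma K)$ belongs to~$X_j(K)$.
  To see this, let~$p \in F_i$, $i \in [j]$, satisfy~$\slack(q) \leq K \slack(p)$.
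  Each of the~$\Gamma$ averaged pairs~$(q',r')$ has~$\slack(q') \leq \Gamma \slack(q) \leq \Gamma K \slack(p)$, and thus~$q' - r' \in \Gamma K \Z^d + V_i(p)$.
  Taking the mean gives~$q - r \in K\Z^d + V_i(p)$.

  We claim that~$\dim V_j(p) \leq d - j$ for all~$p \in F_j$.
  For~$j = 1$, this follows from~\eqref{eq:notin}.
  Let~$j \geq 1$ and~$p \in F_{j+1}$.
  By the previous paragraph, there is an~$r$ with~$(p,r) \in X_j(\Gamma^j) \subseteq X_{j-1}(\Gamma^j)$.
  By the choice of~$F_j$, some~$p' \in F_j$ satisfies~$\slack(p) \leq \Gamma \slack(p')$.
  This implies~$V_{j+1}(p) \subseteq V_j(p')$.
  As~$(p,r) \in X_j(\Gamma^j)$, it also implies~$p \in \Z^d + V_j(p')$.
  By~\eqref{eq:notin}, the inclusion of subspaces is therefore strict, and the claim follows by induction.

  Consequently, $F_{d+1}$ is empty, and so is~$X_d(M)$.
  That is, for each pair~$(q,r)$, there are~$i \in [d]$ and~$p \in F_i$ with
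  \begin{equation}
    \label{eq:excluded}
    \slack(q) \leq M \slack(p)
    \qquad\text{and}\qquad
    q - r \notin M\Z^d + V_i(p).
  \end{equation}
  For each of the at most~$N$ choices of~$(i,p)$, let~$\rho$ be the smallest vector in~$\{1,2,4,\dots\}^m$ with~$\rho \geq M \slack(p)$.
  Consider~$v \in \Z^d$ with~$|Av| \leq \varepsilon\rho$ and a row~$l$.
  If~$\rho_l = 1$, then~$(Av)_l = 0$ by integrality.
  Otherwise, $\rho_l < 2M \slack(p)_l$ and~$|(Av)_l| \leq \slack(p)_l / M$.
  Hence~$V(\varepsilon\rho) \subseteq V_i(p)$, and~$\rho$ excludes all pairs satisfying~\eqref{eq:excluded}.

  It remains to find the integer points.
  Let~$\lambda \in \{1,2,4,\dots\}$ be minimal such that some~$u \in \Z^d$ satisfies~$|\slack(u)| \leq 2\lambda\rho$.
  Considering the origin shows~$\lambda \leq R$, so~$\lambda\rho$ is a scale.
  We use~$\lambda\rho$ and~$u$ in the certificate.
  If~$\lambda = 1$, nothing changes.
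  If~$\lambda \geq 2$, then~$\lambda\rho$ excludes every pair~$(q,r)$ with~$\slack(q) \leq \rho$.
  Indeed, otherwise~$q \in \Z^d + V(\varepsilon\lambda\rho)$, and Observation~\ref{obs:round} gives an integer point~$u'$ with~$|\slack(u')| \leq \rho + \frac{d}{2}\varepsilon\lambda\rho \leq \lambda\rho$.
  This contradicts the minimality of~$\lambda$.
  Finally, if we have fewer than~$N$ scales, we add copies of a scale with entries at least~$R$, together with~$u = 0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:model}}
\label{sec:proofModel}

Once the scales and the residues of the points~$u^k$ modulo~$M$ are fixed, the validity of a certificate depends only on signs of affine functions.
This leads to the desired polytopes.

\begin{proof}[Proof of Proposition~\ref{prop:model}]
  We enumerate all choices of scales~$\rho^1,\dots,\rho^N$ and of residues $r^1,\dots,r^N \in [M-1]_0^d$.
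  There are~$(\log R)^{2^{\Oh(d)}}$ choices.
  Fix one, introduce variables~$y = (y^1,\dots,y^N) \in \Z^{dN}$, and write~$u^k \define r^k + My^k$.
  We call an integer vector~$(b,y)$ \emph{certifying} if
  \begin{equation}
    \label{eq:box}
    \|b\|_\infty \leq R,
    \qquad
    |b - Au^k| \leq 2\rho^k \quad\text{for all } k \in [N],
  \end{equation}
  and each pair in~$P(b) \times \Z^d$ is excluded by some~$\rho^k$.

  For~$k \in [N]$, let~$V^k \define V(\varepsilon\rho^k)$.
  We compute a basis of~$V^k$ by repeatedly looking for an integer vector~$v$ with~$|Av| \leq \varepsilon\rho^k$ outside the current span, which takes~$\Oh(d^2)$ integer programs.
  From this basis, we get an integer matrix~$G^k$ with at most~$d$ rows and kernel~$V^k$.
  Next, we divide~$\{z \in \R^m : |z| \leq 4\rho^k\}$ into~$(8/\varepsilon)^m$ boxes with side lengths~$\varepsilon\rho^k$.
  For each box that contains a point~$Av$ with~$v \in \Z^d$, we compute one such~$v$.
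  Let~$T^k$ be the set of these vectors.
  Every~$v \in \Z^d$ with~$|Av| \leq 4\rho^k$ then lies in~$T^k + V^k$.

  Let~$(b,y)$ be an integer solution of~\eqref{eq:box}, and let~$(q,r) \in P(b) \times \Z^d$ satisfy~$\slack(q) \leq \rho^k$.
  We claim that~$q - r \in M\Z^d + V^k$ if and only if some~$v \in T^k$ satisfies
  \begin{equation}
    \label{eq:flat}
    G^k(q - u^k - v) = 0
    \qquad\text{and}\qquad
    r^k + v - r \in M\Z^d + V^k.
  \end{equation}
  Sufficiency follows from the identity~$q - r = (q - u^k - v) + My^k + (r^k + v - r)$.
  For necessity, Observation~\ref{obs:round} gives an integer point~$u \in q + V^k$ with~$|A(q - u)| \leq \rho^k$.
  Then~$|A(u - u^k)| \leq \rho^k + \slack(q) + |\slack(u^k)| \leq 4\rho^k$, so~$u - u^k \in v + V^k$ for some~$v \in T^k$.
  This yields the first condition in~\eqref{eq:flat}, and the same identity yields the second.

  Collect the entries of~$b - Aq$, of~$b - Aq - \rho^k$, and of~$G^k(q - u^k - v)$, for all~$k \in [N]$ and~$v \in T^k$, in a single vector~$h(b,y) - \hat{A}q$.
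  It has~$H = 2^{\poly(d)}$ entries.
  The matrix~$\hat{A}$ is constant, the map~$h$ is affine, and all coefficients are integers with~$\poly(d) \log R$ bits.
  The second condition in~\eqref{eq:flat} does not involve~$b$, $y$, or~$q$.
  Thus, for each~$r$, the sign vector of~$h(b,y) - \hat{A}q$ determines whether~$q \in P(b)$ and, if so, whether~$(q,r)$ is excluded.
  Whether an integer solution~$(b,y)$ of~\eqref{eq:box} is certifying hence depends only on the set of sign vectors that occur as~$q$ ranges over~$\R^d$.

  By Motzkin's transposition theorem, see~\cite{Schrijver}, a sign vector~$\tau \in \{-1,0,1\}^H$ does not occur if and only if there is a~$\lambda \in \R^H$ with~$\lambda\T\hat{A} = 0$ and~$\tau_i\lambda_i \geq 0$ for all~$i$ such that
  \[
    \lambda\T h(b,y) < 0,
    \qquad\text{or}\qquad
    \lambda\T h(b,y) = 0 \text{ and } \tau\T\lambda > 0.
  \]
  A \emph{circuit} is a non-zero solution of~$\lambda\T\hat{A} = 0$ with minimal support.
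  Each solution~$\lambda$ is a sum of circuits whose non-zero entries agree in sign with~$\lambda$.
  If~$\lambda$ satisfies the conditions above, so does one of these circuits.
  Circuits have at most~$d+1$ non-zero entries, so up to scaling there are only~$2^{\poly(d)}$ of them, and we compute an integral representative of each.
  The signs of the corresponding functions~$\lambda\T h(b,y)$ partition~$\R^{m + dN}$ into \emph{cells}.
  We have shown that, within a cell, either all integer solutions of~\eqref{eq:box} are certifying or none is.

  An arrangement of~$2^{\poly(d)}$ hyperplanes in dimension~$2^{\Oh(d)}$ has~$2^{2^{\Oh(d)}}$ cells, including those of lower dimension.
  We list them by inserting one hyperplane at a time and solving linear programs.
  For each cell, we tighten its strict inequalities by one, which preserves its integer points, and we add~\eqref{eq:box}.
  This defines a polytope~$\Pi$.
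  We put~$\Pi$ on the list if the system~$(b,y) \in \Pi$, $Aq \leq b$ has no integer solution~$(b,y,q)$.
  By Theorem~\ref{thm:ILP}, the whole computation takes time~$(\log R)^{2^{\Oh(d)}}$, also when counting bit operations.

  If an integer vector~$(b,y)$ lies in a listed polytope, then~$P(b) \cap \Z^d = \emptyset$ by the last test.
  Conversely, let~$P(b) \cap \Z^d = \emptyset$.
  By Lemma~\ref{lem:certificate}, some~$(b,y)$ is certifying for some choice of scales and residues.
  All integer points of the polytope~$\Pi$ of its cell are then certifying, so~$\Pi$ passes the test.
\end{proof}

\section{Limits of Separation Algorithms}
\label{sec:lower}

We now show that the dependence on~$\sigma$ in Theorem~\ref{thm:upper} is of the right order.
By the sparsification lemma~\cite{IPZ}, ETH implies that there is a constant~$\gamma > 0$ such that 3-SAT with at most~$N$ variables and at most~$N$ clauses cannot be decided in time~$\Oh(2^{\gamma N})$.
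In this section, time refers to the Turing model.

\begin{theorem}
  \label{thm:lower}
  The separation problem of LCIs is strongly NP-hard.
  Moreover, if ETH holds, then for every~$e \geq 1$ there is a~$\delta > 0$ such that it cannot be solved in time~$\Oh(2^{2^{\delta\sigma}} n^e)$.
  In particular, it cannot be solved in time~$2^{2^{o(\sigma)}} n^{\Oh(1)}$.
  These statements remain true if~$\beta \leq n^2$, $\hat{x} \in [0,1]^n$, $a\T\hat{x} \leq \beta$, and the entries of~$\hat{x}$ have a common denominator of at most~$n^5$.
\end{theorem}

Section~\ref{sec:avoid} reduces an auxiliary problem on subset sums to the separation problem.
Section~\ref{sec:systems} provides tools for building instances of that problem, and Section~\ref{sec:proofLower} uses them to encode 3-SAT.

\subsection{Avoiding a Subset Sum}
\label{sec:avoid}

An instance of the \emph{avoidance problem} consists of an integer target~$m \geq 3$, a set~$I$ of items with sizes~$t_i \in \{2,\dots,m\}$ and positive integer values~$v_i$, and a threshold~$\tau \in [v(I)]$.
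A set~$S \subseteq I$ \emph{avoids}~$m$ if no~$Q \subseteq S$ satisfies~$t(Q) = m$.
The question is whether some~$S$ with~$v(S) \geq \tau$ avoids~$m$.

Given such an instance, let~$B$ be a set of~$m$ new items and consider the knapsack
\begin{equation}
  \label{eq:hardKnapsack}
  (m+1)\, x(B) + \sum_{i \in I} m t_i x_i \leq m^2.
\end{equation}
Set~$\eta \define 1/(m^2 v(I))$ and~$\zeta \define \eta \big( \sum_{i \in I} (t_i - 1) v_i + \tau - 1 \big)$, and define
\[
  \hat{x}_i \define \eta v_i \quad\text{for } i \in I,
  \qquad
  \hat{x}_i \define \frac{m - 1 - \zeta}{m} \quad\text{for } i \in B.
\]
Since~$0 \leq \zeta \leq 1/m$, we have~$\hat{x} \in [0,1]^n$.
The point also satisfies~\eqref{eq:hardKnapsack}, as the left-hand side is at most~$(m+1)(m-1) + m^2 \eta v(I) = m^2$.

\begin{lemma}
  \label{lem:avoid}
  The point~$\hat{x}$ violates an LCI of~\eqref{eq:hardKnapsack} if and only if some~$S \subseteq I$ with~$v(S) \geq \tau$ avoids~$m$.
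\end{lemma}

\begin{proof}
  The set~$B$ is a minimal cover with~$\Delta = m$, $\mu(h) = (m+1)\min\{h,m\}$, and~$\pi_i + 1 = t_i$ for~$i \in I$.
  Condition~\eqref{eq:obstruction} reads~$m\, t(Q) + m \leq (m+1) \min\{t(Q), m\}$, which holds exactly if~$t(Q) = m$.
  So the independent sets for~$B$ are the sets that avoid~$m$.
  The violation of~\eqref{eq:LCI} for~$B$ and~$S$ is~$\eta(v(S) - \tau + 1)$, which is positive exactly if~$v(S) \geq \tau$.
  Extending~$S$ to a maximal independent set does not decrease its value.

  It remains to show that no other minimal cover~$C$ yields a violated LCI.
  Such a cover contains an item of~$I$, whose weight is at least~$2m > m+1$.
  Removing a lightest element from~$C$ shows~$2m + (|C| - 2)(m+1) \leq m^2$, and thus~$|C| \leq m - 1$.
  Moreover, $\pi_i = 0$ for~$i \in B$, so all items of~$B$ have coefficient~0 or~1.
  The LCI is valid, and any~$m - 1$ items of~$B$ fit into the knapsack.
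  Hence, at most~$|C| - 1$ of them have coefficient~1.
  Validity also bounds every coefficient by~$|C| - 1$.
  The left-hand side at~$\hat{x}$ is therefore at most
  \[
    (|C| - 1)\Big(1 - \frac{1}{m}\Big) + (|C| - 1)\, \eta v(I)
    = (|C| - 1)\Big(1 - \frac{1}{m} + \frac{1}{m^2}\Big)
    < |C| - 1.
    \qedhere
  \]
\end{proof}

\subsection{Short Systems of Equations}
\label{sec:systems}

A \emph{bounded system} is a set of linear equations with integer coefficients in integer variables~$0 \leq q_j \leq u_j$, $j \in [D]$, where~$u_j \geq 1$ and each variable occurs in some equation.
The \emph{range} of an equation~$\sum_j g_j q_j = g_0$ is~$2 + |g_0| + \sum_j |g_j| u_j$.
The \emph{length} of the system is the sum of the logarithms of all ranges.
We turn a system into one equation by the usual aggregation argument, cf.~\cite{JOPT}.
To keep the numbers small, each equation gets its own radix.

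\begin{lemma}
  \label{lem:aggregate}
  Given a bounded system of length~$\Lambda$, one can compute in polynomial time positive integers~$m, u_0 \leq 2^{\Oh(\Lambda)}$ with~$m \geq 3$, and~$t_0,\dots,t_D \in \{2,\dots,m\}$, with the following property.
  An integer vector~$0 \leq q \leq u$ solves the system if and only if~$\sum_{j=0}^D t_j q_j = m$ for some~$q_0 \in [u_0]_0$.
\end{lemma}

\begin{proof}
  Write the equations as~$E_l(q) = 0$, with ranges~$R_l$, and set~$E(q) \define \sum_l R_1 \cdots R_{l-1} E_l(q)$.
  Within the bounds, we have~$|E_l(q)| < R_l$.
  If~$E(q) = 0$, reducing modulo~$R_1$ gives~$E_1(q) = 0$, and inductively all~$E_l(q)$ vanish.
  So the system is equivalent to~$E(q) = 0$.

  Write~$E(q) = \sum_{j=1}^D g_j q_j - g_0$, and let~$U \define \sum_{j=1}^D u_j$ and~$H \define 3 + |g_0| + \sum_{j=1}^D |g_j| u_j$.
  Then~$U \leq 2^\Lambda$ and~$H \leq 2^\Lambda + 3$.
  Define~$u_0 \define U + 2$, $m \define Hu_0 + g_0$, $t_0 \define H$, and~$t_j \define H + g_j$ for~$j \in [D]$.
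  These numbers satisfy~$3 \leq t_j \leq 2H \leq m$.
  The new equation reads~$H(\sum_{j=0}^D q_j - u_0) + E(q) = 0$.
  As~$|E(q)| < H$, it holds exactly if~$E(q) = 0$ and~$q_0 = u_0 - \sum_{j=1}^D q_j$, and this value lies in~$[u_0]_0$.
\end{proof}

The next construction is the binary search of Jansen, Ohnesorge, and Pirotton~\cite{JOP}.
What matters for us is that its length is linear in the number of bits searched.
Digits are numbered from~0, starting with the least significant one.

\begin{lemma}
  \label{lem:digit}
  For positive integers~$g$ and~$h$, there is a bounded system with~$\Oh(h)$ variables and length~$\Oh(g2^h)$ that has the following property.
  It contains variables~$Y \in [2^{g2^h} - 1]_0$, $l \in [2^h - 1]_0$, and~$Z \in [2^g - 1]_0$, and values for them extend to a solution if and only if~$Z$ is digit~$l$ of~$Y$ in base~$2^g$.
\end{lemma}

\begin{proof}
  For~$i \in [h]$, let~$B_i \define 2^{g2^{i-1}}$ and introduce~$Y_{i-1}, Y_i^+, Y_i^- \in [B_i - 1]_0$ and~$z_i \in \{0,1\}$.
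  Identify~$Y_h$ with~$Y$ and~$Y_0$ with~$Z$.
  Require~$l = \sum_{i} 2^{i-1} z_i$ and, for~$i \in [h]$,
  \[
    Y_i = B_i Y_i^+ + Y_i^-,
    \qquad
    |Y_{i-1} - Y_i^-| \leq B_i z_i,
    \qquad
    |Y_{i-1} - Y_i^+| \leq B_i (1 - z_i).
  \]
  Thus, $Y_{i-1}$ is the lower half of~$Y_i$ if~$z_i = 0$, and the upper half otherwise.
  Four slack variables in~$[2B_i]_0$ turn the inequalities into equations.
  The equations for index~$i$ have length~$\Oh(g2^i)$, and the equation for~$l$ has length~$\Oh(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proofLower}

In our reduction, the set~$S$ encodes a truth assignment in words of~$L$ bits, and a subset of total size~$m$ exhibits an error in it.
The parameter~$L$ trades the number of items against the number of different sizes.

\begin{proposition}
  \label{prop:reduction}
  Let~$\Phi$ be a 3-SAT formula with at most~$N \geq 4$ variables and at most~$N$ clauses, and let~$L$ be a power of two with~$\log N \leq L \leq N$.
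  In time~$2^{\Oh(L)}$, one can construct an instance of the avoidance problem that has a positive answer if and only if~$\Phi$ is satisfiable.
  It has~$\Oh(\frac{N}{L} \log N)$ different sizes and satisfies~$m, |I| \leq 2^{\Oh(L)}$ as well as~$v_i \leq |I|$ for all~$i \in I$.
\end{proposition}

\begin{proof}
  Let~$T \define 2^L - 1$ and~$k \define \lceil N/(L-1) \rceil = \Oh(N/L)$.
  We use three arrays, indexed by~$\nu \in [3]$.
  Each consists of~$k+1$ words in~$[T]_0$, indexed by~$i \in [k]_0$.
  Give each variable of~$\Phi$ its own position~$(i,l) \in [k] \times [L-1]$.
  Its value is meant to be stored as bit~$l$ of word~$i$ in all three arrays.
  Word~0, and bit~0 of each word, store no variable.

  A \emph{pattern} is a tuple~$(i_\nu, l_\nu, b_\nu)_{\nu \in [3]}$ with~$i_\nu \in [k]_0$, $l_\nu \in [L-1]_0$, and~$b_\nu \in \{0,1\}$.
  It stands for the statement that, for each~$\nu$, bit~$l_\nu$ of word~$i_\nu$ in array~$\nu$ equals~$b_\nu$.
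  By repeating literals, we may assume that each clause has exactly three.
  The following~$\Oh(N)$ patterns are \emph{forbidden}:
  \begin{enumerate}
  \item[(a)] for each clause, the pattern stating that its $\nu$-th literal is false in array~$\nu$ for all~$\nu \in [3]$;
  \item[(b)] for each variable, the six patterns in which its three copies are not all equal;
  \item[(c)] for each~$\nu \in [3]$ and~$i \in [k]$, the pattern with~$(i,0,1)$ for array~$\nu$ and~$(0,0,0)$ for the other two.
  \end{enumerate}

  We build a bounded system in two parts.
  The first part selects a forbidden pattern.
  Encode patterns injectively by the numbers
  \begin{equation}
    \label{eq:code}
    \sum_{\nu=1}^3 \big(2(k+1)L\big)^{\nu-1} \big( i_\nu + (k+1)(l_\nu + L b_\nu) \big),
  \end{equation}
  which are smaller than~$2^g$ for an integer~$g = \Oh(\log N)$.
  Let~$h \geq 1$ be minimal with~$g2^h \geq L$, so that~$g2^h = \Oh(L)$.
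  Store the codes of all forbidden patterns as the digits of numbers~$\Theta_1,\dots,\Theta_J$, each having~$2^h$ digits in base~$2^g$, and repeat a code to fill unused digits.
  This requires~$J = \Oh(\frac{N}{L} \log N)$ numbers.
  Take the system of Lemma~\ref{lem:digit} for~$g$ and~$h$.
  Add binary variables~$\chi_1,\dots,\chi_J$ with~$\sum_j \chi_j = 1$ and~$Y = \sum_j \Theta_j \chi_j$.
  Add variables~$i_\nu, l_\nu, b_\nu$ with the bounds given above, and require~$Z$ to equal~\eqref{eq:code}.
  The feasible values of these nine variables are exactly the forbidden patterns.

  The second part reads one word from each array.
  For~$\nu \in [3]$ and~$i \in [k]_0$, introduce variables~$f_{\nu,i} \in \{0,1\}$ and~$y_{\nu,i}, \bar{y}_{\nu,i} \in [T]_0$.
  With the convention~$0^0 = 1$, require for each~$\nu$ that
  \[
    \sum_{i=0}^k f_{\nu,i} = 1,
    \qquad
    \sum_{i=0}^k i f_{\nu,i} = i_\nu,
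    \qquad
    \sum_{i=0}^k i^r (y_{\nu,i} + \bar{y}_{\nu,i} - T f_{\nu,i}) = 0 \quad\text{for } r \in \{0,1,2\}.
  \]
  These equations imply~$\sum_i (i - i_\nu)^2 (y_{\nu,i} + \bar{y}_{\nu,i}) = T \sum_i (i - i_\nu)^2 f_{\nu,i} = 0$.
  Hence, they can be satisfied if and only if
  \begin{equation}
    \label{eq:read}
    y_{\nu,i} = \bar{y}_{\nu,i} = 0 \text{ for all } i \neq i_\nu,
    \qquad
    y_{\nu,i_\nu} + \bar{y}_{\nu,i_\nu} = T.
  \end{equation}
  Finally, we introduce~$Y^\nu \in [T]_0$ with~$Y^\nu = \sum_i y_{\nu,i}$, and use Lemma~\ref{lem:digit} with parameters~$1$ and~$\log L$ to require that bit~$l_\nu$ of~$Y^\nu$ equals~$b_\nu$.

  The system has~$\Oh(J + k + \log L) = \Oh(\frac{N}{L} \log N)$ variables.
  It consists of four systems from Lemma~\ref{lem:digit}, each of length~$\Oh(L)$, and a constant number of equations of range~$2^{\Oh(L)}$.
  Its length is thus~$\Oh(L)$.
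  Apply Lemma~\ref{lem:aggregate}, and create~$u_j$ items of size~$t_j$ for each variable~$q_j$, including~$q_0$.
  The~$6kT$ items of the variables~$y_{\nu,i}$ and~$\bar{y}_{\nu,i}$ with~$i \geq 1$ are \emph{optional} and have value~1.
  All other items are \emph{mandatory} and have value~$3kT + 1$.
  Let~$\tau$ be the total value of the mandatory items plus~$3kT$.
  Then~$v(S) \geq \tau$ if and only if~$S$ contains all mandatory items and at least~$3kT$ optional ones.
  The instance satisfies the stated bounds.

  Consider a set~$S$ containing all mandatory items.
  Let~$s_{\nu,i}$ and~$\bar{s}_{\nu,i}$ be its numbers of items of~$y_{\nu,i}$ and~$\bar{y}_{\nu,i}$, and define
  \[
    \mathcal{R}_{\nu,i} \define \{ y \in \Z : T - \bar{s}_{\nu,i} \leq y \leq s_{\nu,i} \} \subseteq [T]_0.
  \]
  Note that~$\mathcal{R}_{\nu,0} = [T]_0$.
  By Lemma~\ref{lem:aggregate}, $S$ has a subset of total size~$m$ if and only if the system has a solution with~$y \leq s$ and~$\bar{y} \leq \bar{s}$.
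  By~\eqref{eq:read}, this is the case if and only if~$S$ \emph{matches} a forbidden pattern, in the sense that, for each~$\nu$, some number in~$\mathcal{R}_{\nu,i_\nu}$ has~$b_\nu$ as its bit~$l_\nu$.

  Suppose~$\Phi$ is satisfiable.
  Store a satisfying assignment in all three arrays and set the unused bits to~0.
  For~$i \geq 1$, let~$s_{\nu,i}$ be word~$i$ of array~$\nu$, and let~$\bar{s}_{\nu,i} = T - s_{\nu,i}$.
  Then~$v(S) = \tau$ and~$\mathcal{R}_{\nu,i} = \{s_{\nu,i}\}$ for~$i \geq 1$.
  No forbidden pattern is matched, so~$S$ avoids~$m$.

  Conversely, suppose~$S$ avoids~$m$ and~$v(S) \geq \tau$.
  If~$s_{\nu,i} + \bar{s}_{\nu,i} > T$ for some~$i \geq 1$, then~$\mathcal{R}_{\nu,i}$ contains two consecutive integers.
  One of them is odd, so a pattern from~(c) is matched, a contradiction.
  As~$S$ contains at least~$3kT$ optional items, it follows that~$s_{\nu,i} + \bar{s}_{\nu,i} = T$ and~$\mathcal{R}_{\nu,i} = \{s_{\nu,i}\}$ for all~$\nu \in [3]$ and~$i \in [k]$.
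  By~(b), the words~$s_{\nu,i}$ define the same assignment in all three arrays.
  By~(a), this assignment satisfies~$\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Combine Proposition~\ref{prop:reduction} with Lemma~\ref{lem:avoid}.
  For an absolute constant~$c \geq 1$, this yields in time~$2^{cL}$ an instance of the separation problem with
  \[
    n \leq 2^{cL}
    \qquad\text{and}\qquad
    \sigma \leq c\, \frac{N}{L} \log N,
  \]
  in which some LCI is violated if and only if~$\Phi$ is satisfiable.
  We have~$\beta = m^2 \leq n^2$, and~$m^3 v(I) \leq n^5$ is a common denominator of the entries of~$\hat{x}$.

  If~$L$ is the smallest power of two with~$L \geq \log N$, the reduction runs in polynomial time and all numbers are polynomially bounded.
  This proves strong NP-hardness.

  Now let~$e \geq 1$, and set~$\kappa \define \max\{1, 2ce/\gamma\}$ and~$\delta \define 1/(4c\kappa)$.
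  For sufficiently large~$N$, we may take the power of two~$L$ with~$N/(2\kappa) < L \leq N/\kappa$.
  Then~$n^e$ and the time of the reduction are at most~$2^{\gamma N/2}$, and~$\delta\sigma \leq \frac{1}{2} \log N$.
  A separation algorithm with running time~$\Oh(2^{2^{\delta\sigma}} n^e)$ would thus decide 3-SAT in time~$\Oh(2^{\sqrt{N} + \gamma N/2})$, contradicting the choice of~$\gamma$.
\end{proof}

\paragraph{Conclusions}
LCIs of $\sigma$-sparse knapsacks can be separated in the time needed for sorting plus a term that depends only on~$\sigma$.
The running time stays~$\Oh(n \log n)$ even if~$\sigma$ grows like a small multiple of~$\log\log n$.
Under ETH, the doubly exponential dependence on~$\sigma$ is unavoidable for algorithms with a fixed polynomial dependence on~$n$.
In this sense, separating LCIs is harder than separating over the whole knapsack polytope, for which a factor of~$\sigma^{\Oh(\sigma)}$ suffices.

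Our results are asymptotic.
If~$\sigma$ is much larger than~$\log\log n$, the bound of~\cite{HR} is the smaller one, and we do not expect our algorithm to be competitive on benchmark instances.
A practical near-linear algorithm for~$\sigma \in \{3,4\}$, possibly based on Lemma~\ref{lem:floating}, would be of interest.
We also leave open whether Theorem~\ref{thm:upper} extends to inequalities obtained by down-lifting or strengthened by generalized upper bound constraints.

\end{document}
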